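# Quantum discovery of rare events in any hidden Markov process in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a quantum sampler one can draw events of probability below a threshold $\Delta$ without knowing which they are, at a cost that grows as $\Delta^{-1/2}$. For the trajectories of a stochastic process, $\Delta$ is exponentially small in the length, so this cost is exponential. We show that finite memory removes the dependence on $\Delta$. Our main theorem is that every hidden Markov model can be learned in quasi-polynomial time from copies of its quantum sample state. The model need not be unifilar, stationary or well conditioned, and its states may be arbitrarily unlikely. As a consequence, any tail of inverse-polynomial total mass can be discovered and sampled in quasi-polynomial time. From classical samples, the same task is at least as hard as learning parity with noise.

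## I. Introduction

Risk analysis often asks for the unlikely histories of a system whose mechanism is hidden. Guo et al. [1] made this a sampling problem: draw from the outcomes of probability at most $\Delta$, with no list of those outcomes. If their total mass is $p_{\rm rare}$, then $\widetilde O(1/\sqrt{p_{\rm rare}\Delta})$ calls to a quantum sampler suffice. For trajectories of a process with positive entropy rate, this is exponential in the length even when the tail carries one percent of the probability. The expense lies in discovery. Once the rare trajectories are flagged, $O(1/\sqrt{p_{\rm rare}})$ calls are enough [2].

Many processes have limited memory, so one might first learn the process and then flag its rare trajectories. Classically this fails under a standard assumption, because small hidden Markov models can encode noisy parities [3, 4]. Efficient classical learners assume nondegeneracy [4, 5] or query the process on chosen histories [6, 7]. Quantum tomography applies when the sample state is a matrix product state of small bond dimension, as it is for unifilar models [8, 9]. For a general model, the square root in the amplitudes destroys this structure.

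We prove that quantum samples suffice to learn every hidden Markov model in quasi-polynomial time. This replaces the polynomial speedup of Ref. [1] by a nearly exponential one over known classical methods, for finite-memory processes whose tail has non-negligible mass.

## II. Results

**Rare event sampling with finite memory.** A hidden Markov model (HMM) has $S$ hidden states and an alphabet $\mathcal X$ of size $d$. At each step it draws a symbol and a new state from a distribution that depends on the current state and, possibly, on the time. Let $P$ be the law of its first $L$ symbols. An algorithm is told $L,S,d$ and receives copies of

$$|P\rangle=\sum_{x\in\mathcal X^L}\sqrt{P(x)}\,|x\rangle .$$

As in Ref. [1], the rare set is $\mathcal R=\{x:0<P(x)\le\Delta\}$ and $P_{\mathcal R}$ is $P$ conditioned on it. For a constant $0<\alpha\le1$, let $\zeta$ be the mass of $\{x:\Delta<P(x)\le(1+\alpha)\Delta\}$ divided by $p_{\rm rare}$. The task is to sample $P_{\mathcal R}$ within total variation distance $\zeta+\epsilon$.

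**Classical baseline.** The usual parity construction [3] also obstructs this task.

> **Result 1 (Classical hardness).** Suppose a classical algorithm, given samples of $P$, performs rare event sampling in time $T$ for $S=d=2$, $p_{\rm rare}=1/4$, $\zeta=0$ and $\epsilon=1/(20L)$. Then parity on $L-1$ bits with noise rate $1/4$ can be learned in time $O(LT)+\mathrm{poly}(L)$.

The best known running time for that problem is $2^{O(L/\log L)}$ [10].

**Quantum algorithm.** The main result is the following.

> **Result 2 (Learning any HMM).** Given copies of $|P\rangle$, a quantum algorithm running in time
> $$(LSd/\epsilon)^{O(\log^{14}L)}$$
> outputs, with probability at least $1-\epsilon$, a classical circuit that evaluates a positive function $Q$ with $\sum_x|P(x)-Q(x)|\le\epsilon$. The normalization of $Q$ can be sampled classically within the same expected time.

The algorithm measures one copy at a time. It needs neither the inverse of the sampler nor samples of any other length.

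> **Result 3 (Threshold-independent rare event sampling).** Given copies of $|P\rangle$ and a lower bound $p\le p_{\rm rare}$, rare event sampling for any HMM takes time $(LSd/(\epsilon p))^{O(\log^{14}L)}$, for every $\Delta$. The same time suffices to prepare a state whose overlap with $|P_{\mathcal R}\rangle$ is at least $1-\zeta-\epsilon$.

**Application to stationary processes.** Take an ergodic HMM with entropy rate $h>0$ and ask for its least likely one percent of trajectories. By asymptotic equipartition, $\Delta=2^{-hL+o(L)}$. The bound of Ref. [1] is then $2^{hL/2+o(L)}$, whereas Result 3 gives $2^{\mathrm{polylog}\,L}$. The cost stays subexponential for $p_{\rm rare}\ge2^{-L^c}$ with any $c<1$. This is consistent with the lower bound of Ref. [1], whose self-sampling instances have $p_{\rm rare}=\Delta/2$.

## III. Discussion

For a process with finite memory, the quantum cost of discovery depends on the mass of the tail and not on how unlikely its members are. The learned circuit is classical and serves every threshold whose tail has mass at least $p$.

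The result has limits. The exponent is unoptimized and impractical, and we do not obtain polynomial time for arbitrary models. The bound gives nothing when $p_{\rm rare}=2^{-\Omega(L)}$. Like Ref. [1], we assume the state $|P\rangle$ itself, with no record of the hidden path attached. Finally, the proof uses nonnegative transition weights, so it does not cover general processes with quantum memory.

## IV. Methods

### A. References and tests

We build a known measure $Q$ for each dyadic interval, from the shortest to the longest. Let $R$ be the likelihood of the interval given its boundary states, divided by $Q$. If those states are not too unlikely, $|P\rangle$ gives linear access to a function $f\gtrsim\sqrt R$.

The function $f$ has no useful product structure. The powers $R^j$ do: up to a known factor, they are mixtures of products over the two halves. A recursive procedure therefore finds a fit $\tilde f$, made of known functions, that has the same correlation with $R^j$ as $f$. Where the fit is large, ordinary samples show that $Q$ is too small, and we raise it. When no such place remains,

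$$\mathbb E_Q R^{j+1/2}\lesssim\mathbb E_Q[R^jf]\approx\mathbb E_Q[R^j\tilde f]\lesssim\big(\mathbb E_QR^{j+1/2}\big)^{j/(j+1/2)} .$$

This bounds a moment of $R$ independently of the length of the interval.

### B. Fitting with controlled moments

The recursion must cut off strings on which $R$ is huge. A least-squares analysis pays for the cut with about $2j$ moments on each half, and doubling $j$ at each of $\log L$ levels would cost exponential time. We also make the residual uncorrelated with polynomials of the fit. This controls high moments of the fit, and then $j+1$ moments on each half suffice.

### C. Rare hidden states

Unlikely hidden states can be dropped from $R$ but not from $|P\rangle$, and they may concentrate exactly where $R$ is large. The resulting errors are correlations of $f$ with products of unknown functions. We replace these functions one at a time by known polynomials, whose products the algorithm checks on samples. Each replacement leaves a much smaller remainder, and the expansion can be stopped at order $O(\log^2L)$.

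---

## Appendix A. Notations

Pad with a fixed symbol so that $L=2^D$, with $D\ge1$. A *block* is a dyadic interval. A block $J$ of height $k$ has $2^k$ sites and, if $k\ge1$, halves $J_1,J_2$. All partitions are into blocks.

Each block will carry a positive measure $Q_J$ on $\mathcal X^J$ of mass at most $1$. Write

$$\langle u,f\rangle=\sum_xQ_J(x)u(x)f(x),\qquad\|f\|_r=\langle1,|f|^r\rangle^{1/r}.$$

The norm is nondecreasing in $r$, and $r'$ denotes the conjugate exponent. For a partition $\mathcal J$, let $Q_{\mathcal J}=\bigotimes_{J\in\mathcal J}Q_J$, with pairing $\langle\cdot,\cdot\rangle_{\mathcal J}$. Functions may take values in a real Hilbert space, whose inner product and norm are written $a\cdot b$ and $|b|$.

Fix $0<\epsilon\le1/8$. The degrees and counters are

$$j_k=D+1-k,\quad q_k=2(D+2+k),\quad q=q_{D+1},\quad \ell_0=32D(D+1),\quad n_0=(\ell_0+2)(D+1).$$

The scales, each defined from earlier ones, are

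$$\theta=\frac{\epsilon}{2LS},\quad\kappa=\frac{49d}{\theta},\quad A=\kappa^{D+3},\quad K=A^{20(D+1)},\quad M=K^{4(D+1)},$$

$$\xi=2^{-n_0}M^{-4D},\quad B=\xi^{-q^2},\quad\delta=B^{-2n_0},\quad H=\delta^{-2},\quad\gamma=\delta^{7q},\quad\gamma'=\delta^{5qn_0}.$$

## Appendix B. Problem definition

**Definition S1 (Tree source).** Each block $J$ carries a hidden label $\sigma_J\in[S]$. The root label is random. The pair $(\sigma_{J_1},\sigma_{J_2})$ is drawn from a distribution determined by $J$ and $\sigma_J$. Each site emits a symbol from a distribution determined by the site and its label. All draws use independent randomness.

An HMM with $S$ states is a tree source with $S^2$ labels: label each block by the hidden states at its two ends. It therefore suffices to treat tree sources.

### 1. Frequent labels

Call $\sigma$ *frequent* at $J$ if $\Pr[\sigma_J=\sigma]\ge\theta$. Let $P_{J,\sigma}(x)$ be the probability, given $\sigma_J=\sigma$, that $J$ emits $x$ and that the labels of $J$ and all its sub-blocks are frequent. It is zero if $\sigma$ is not frequent. By a union bound,

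$$P'=\sum_\sigma\Pr[\sigma_{\rm root}=\sigma]\,P_{{\rm root},\sigma}\le P$$

has mass at least $1-\epsilon$.

Let $z$ denote the symbols outside $J$. Given $\sigma_J$, they are independent of the symbols inside. So for frequent $\sigma$, the unit vector $b_\sigma(z)=\sqrt{\Pr[z\mid\sigma_J=\sigma]}$ satisfies

$$\sum_zb_\sigma(z)\sqrt{P(x,z)}\ge\sqrt{\theta P_{J,\sigma}(x)}.\tag{1}$$

### 2. References

The *reference* $Q_J$ is uniform at a site. Otherwise the algorithm constructs

$$Q_J=\rho_J\,Q_{J_1}\otimes Q_{J_2},\qquad\epsilon\le\rho_J\le2K^3 .$$

Hence $Q_{\mathcal J}\le\epsilon^{-(|\mathcal J|-1)}Q_J$ for every partition $\mathcal J$ of $J$.

### 3. Tests

The following objects occur only in the analysis. Define recursively

$$R_{J,\sigma}=\frac{G_{J_1}G_{J_2}P_{J,\sigma}}{Q_J},\qquad R_J=\max_\sigma R_{J,\sigma},\qquad G_J=G_{J_1}G_{J_2}\mathbf 1[R_J\le K],$$

omitting $G_{J_1}G_{J_2}$ at a site. A *test of degree $j$* on $J$ is a product of $j$ of the functions $R_{J,\sigma}$. Conditioning on the labels of the halves shows that, for a nonzero test $\tau$ of degree $j$,

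$$\rho_J^{\,j}\,\tau\ \text{ is a convex combination of functions }\ G_{J_1}\tau_1\otimes G_{J_2}\tau_2,\tag{2}$$

where $\tau_1,\tau_2$ are tests of degree $j$. In particular $R_J\le K^2/\rho_J\le K^3$.

For $J$ of height $k$, put

$$t_J=\frac1A\Big(1+\sum_\sigma R_{J,\sigma}^{\,j_k}\Big).$$

Every test of degree $j\le j_k$ satisfies

$$\tau\le At_J,\qquad\tau,t_J\le M,\qquad\text{and}\quad(1-G_J)\tau\le\frac AK\,t_J\ \text{ if }j<j_k.\tag{3}$$

Call $J$ *good* if $\|R_{J,\sigma}\|_{j_k+1/2}\le\kappa$ for all $\sigma$. Sites are good. Since $j_kq_k'\le j_k+1/2$, a good block has $\|t_J\|_{q_k'}\le1$.

## Appendix C. Preliminary to quantum estimation

A function is *known* if the algorithm has a classical circuit for it. We use sums and products of block encodings, and uniform singular value amplification [11, Theorem 30] in the following form. If $\|V\|\le1$ and $Z>2$, then $O(Z\log(Z/\eta))$ uses of a block encoding of $V/Z$ and its inverse give a block encoding of $V/2$ with error $\eta$.

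This yields a block encoding of the vector $\sqrt{Q_J}/2$: prepare the vectors of the two halves, multiply by $\sqrt{\rho_J/2K^3}$, and amplify. The recursion uses $(K\log(1/\eta))^{O(D)}$ evaluations of the functions $\rho$. We can thus prepare $\sqrt{Q_J}\,w$ and estimate $\langle1,w\rangle$ for every known bounded $w$.

Let $g:\mathcal X^J\to\mathcal H$, where $\mathcal H$ is identified with the register of the other sites. Call $g$ *accessible* if $\sqrt{Q_J}\,g=\mathsf T|P\rangle$ for a real operator $\mathsf T$ with a known block encoding. For known bounded $w,w'$,

$$\langle w,g\rangle\cdot\langle w',g\rangle=\langle P|\,\mathsf T^{\top}\Big(\big|\sqrt{Q_J}\,w\big\rangle\big\langle\sqrt{Q_J}\,w'\big|\otimes \mathbb 1\Big)\mathsf T\,|P\rangle .\tag{4}$$

Hadamard tests on single copies estimate (4). The number of copies is polynomial in the inverse accuracy and in the normalization of the block encoding. Measuring $|P\rangle$ also gives ordinary samples. These are the only uses of $|P\rangle$.

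## Appendix D. Quantum algorithm

### 1. The fitting subroutine

$\mathrm{Fit}(J,j,g)$ takes a block of height $k$, a degree $1\le j\le j_k$, and an accessible $g:\mathcal X^J\to\mathcal H$. It keeps a list $w=(w_1,\dots,w_m)$ of known functions bounded by $1$, initially empty, and repeats three steps.

1. **Regress.** Let $C$ be an estimate of $(\mathbb 1+\langle w,w^\top\rangle)^{-1}$, and define the linear operator $\Pi f=w^\top C\langle w,f\rangle$. Write $\Pi g=\sum_iw_iv_i$ with $v_i\in\mathcal H$, and let $\Gamma$ be the Gram matrix of the $v_i$. From an estimate of $\Gamma$, find a matrix $Y$ with $\Gamma\preceq Y^\top Y\preceq\Gamma+\mathbb 1/m$. Set
$$\chi=\mathbf 1[\,|Yw|\le H\,],\qquad y=\chi\,Yw,\qquad\varphi=(y/H)^{\otimes(q_k-1)}.$$
For the empty list, $\Pi=0$, $\chi=1$ and $y=0$.

2. **Recurse.** If $J$ is a site, let $\Phi(x)=\chi(x)e_x\in\mathbb R^d$. Otherwise let $g'=\rho_J^{1-j}\chi\,(g-\Pi g)$. Call $\mathrm{Fit}(J_1,j,g')$, viewing $g'$ as a function with values in $L^2(Q_{J_2})\otimes\mathcal H$, and likewise call $\mathrm{Fit}(J_2,j,g')$. With $\varphi_1,\varphi_2$ the final maps of these calls, set
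$$\Phi=\chi\,(\epsilon/\rho_J)^j\,\varphi_1\otimes\varphi_2 .$$

3. **Extend or stop.** Consider the functions $u=c\cdot\varphi$ and $u=c\cdot\Phi$ for unit vectors $c$. They are bounded by $1$. By estimating Gram matrices (4), either find one with $|\langle u,g-\Pi g\rangle|\ge\gamma/2$ and append it to $w$, or certify that all of them satisfy
$$|\langle u,g-\Pi g\rangle|\le\gamma\tag{5}$$
and return $y$.

The choice of $Y$ has the following consequence. For $b\in\mathcal H$ and any coefficients $a$, we have $|\sum_ia_i\,v_i\cdot b|\le|b|\,|Ya|$. Hence

$$\chi\,\Pi(b\cdot g)=\beta\cdot y\quad\text{for some }\beta\text{ with }|\beta|\le|b|.\tag{6}$$

### 2. Building the references

The algorithm runs $\mathrm{Build}(I)$ on all blocks of positive height, in order of height, and outputs $Q=Q_{\rm root}$. $\mathrm{Build}(I)$ starts from $\rho_I\equiv\epsilon$ and proceeds in rounds.

1. **Normalize.** Estimate the mass of $Q_I$ within $\epsilon$, using the references of the halves. If the estimate exceeds $1-\epsilon$, replace $\rho_I$ by $\epsilon+(1-\epsilon)(\rho_I-\epsilon)$ and start a new round.

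2. **Fit.** Let
$$g(x)=\mathbf 1[\rho_I(x)\le K^3]\;\frac{\big(\sqrt{P(x,z)}\big)_z}{\sqrt{Q_I(x)}}.\tag{7}$$
For every partition $\mathcal J$ of $I$ with at most $n_0$ blocks, including $\{I\}$, and every $J\in\mathcal J$, run $\mathrm{Fit}(J,j_k,g)$, where $k$ is the height of $J$. The other blocks of $\mathcal J$, with their references, are absorbed into the Hilbert space.

3. **Check.** For every such $\mathcal J$, consider every way to choose, at each $J\in\mathcal J$, a map $y_J$ returned at $J$ by some call of this round, at any recursion depth. Put
$$\psi=\bigotimes_{J\in\mathcal J}\Big(\tfrac1{\sqrt2}\big(1,\,y_J/H\big)\Big)^{\otimes q_{k(J)}/2},\qquad h_c=\epsilon^{n_0}\,\mathbf 1[\rho_I\le K^3]\,\frac{Q_{\mathcal J}}{Q_I}\,(c\cdot\psi)^2 ,$$
where $k(J)$ is the height of $J$. For unit $c$ we have $0\le h_c\le1$. Estimate the quadratic form $\mathbb E_Ph_c-(1+8\epsilon)\langle1,h_c\rangle$ for every choice. Either find a unit $c$ where it is at least $\gamma'/2$, multiply $\rho_I$ by $1+\gamma'h_c/2$, and start a new round; or certify that it is always at most $\gamma'$, and stop.

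These updates preserve $\epsilon\le\rho_I\le2K^3$. Steps 2 and 3 run only when $Q_I$ has mass at most $1$.

### 3. Running time

**Lemma S1.** With probability at least $1-\epsilon$, all estimates are accurate and the algorithm takes time $\kappa^{O(D^{14})}$. Every input to Fit has $\|g\|_2\le M^{n_0}$.

*Proof.* With the exact inverse in place of $C$, the operator $\Pi$ becomes the ridge operator $\Pi^*$, and $0\preceq\Pi^*\preceq\mathbb 1$. We estimate $C$ well enough that $\|\Pi-\Pi^*\|\le\gamma M^{-n_0}/4$. The inputs (7) have norm at most $\epsilon^{-n_0/2}$, and each level of recursion multiplies the norm by at most $2A$. This gives the norm bound.

The ridge energy $\min_v\big(\|g-\sum_iw_iv_i\|_2^2+\sum_i|v_i|^2\big)$ starts at $\|g\|_2^2$. Appending $u$ lowers it by at least $\frac12|\langle u,g-\Pi^*g\rangle|^2\ge\gamma^2/32$. So every list has length $m\le\kappa^{O(D^{10})}$, and each call from Build spawns $m^{O(D)}$ calls.

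For Build, consider the potential $\mathbb E_P\ln\rho_I-(1+8\epsilon)\sum_xQ_I(x)$. It starts above $\ln\epsilon-2$ and never exceeds $\ln(2K^3)$. An update in step 1 raises it by at least

$$\ln(1-\epsilon)+(1+8\epsilon)\,\epsilon\,(1-3\epsilon)\ge\epsilon^2.$$

An update in step 3 raises it by at least $\gamma'^2/8$, because $\ln(1+t)\ge t-t^2/2$ for $t\ge0$. So there are $\kappa^{O(D^{13})}$ rounds. Each examines $m^{O(Dn_0)}$ matrices of dimension $m^{O(qn_0)}$, and both numbers are $\kappa^{O(D^{14})}$.

Every known function is computed from earlier ones evaluated on sub-blocks of the same string. One circuit of size $\kappa^{O(D^{14})}$ therefore evaluates them all. New list entries and new values of $\rho$ can be rounded to $O(D^{14}\log\kappa)$ bits, which changes the progress bounds only by constant factors.

Finally, (7) arises from $|P\rangle$ by a known diagonal operator, and each recursion level applies $\mathbb 1-\Pi$ and another diagonal operator. So all inputs are accessible, with normalization $m^{O(D)}$. Hoeffding's inequality and a union bound over the estimates finish the proof. ∎

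From now on we assume that all estimates are accurate.

### 4. What Fit achieves

Fix the last round of $\mathrm{Build}(I)$, and assume that all proper sub-blocks of $I$ are good.

**Probes.** Suppose a call at a block of height $k$ returns $y$. Its *probes* are the functions

$$s=(\beta\cdot y)^{q_k-1}\qquad\text{with }\ \|\beta\cdot y\|_{q_k}\le1\ \text{ and }\ |\beta|\le1/\delta .$$

Thus $\|s\|_{q_k'}\le1$, and $s=c\cdot\varphi$ with $|c|\le\delta^{-3q}$. Let $\mathrm{pr}(f)=\max_s|\langle s,f\rangle|$, the maximum being over the probes of that call.

**Weights.** Let $u\ge0$ be a function on a block $J$ of height $k$.

- It is *covered* if $\|u\|_{q_{k+1}'}\le1$ and $u\le1+|s|^{q_k'}$ for a probe $s$ of some call at $J$ in this round.
- It is *tame* if it equals $t_J$, or if it is covered and at most $B$.

Split a probe as $s=s^{\le}+s^{>}$, according to whether $|s|\le B$. Then

$$1\text{ and }|s^\le|\text{ are covered and tame},\qquad|s|\text{ and }|s^>|/\xi\text{ are covered}.\tag{8}$$

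For the last claim, $|s^>|\le B^{-1/(q_k-1)}|s|^{q_k'}\le\xi|s|^{q_k'}$. Also $q_k'-q_{k+1}'=2/(q_k^2-1)$ and $q_{k+1}'\le2$, so $\|s^>\|_{q_{k+1}'}\le B^{-1/q^2}=\xi$.

**Spines.** Given a proper sub-block $J'$ of $J$, its *spine* is the coarsest partition of $J$ that contains $J'$. It has at most $k+1$ blocks, and at most two of each height. Define

$$\|f\|_{\rm tame}=\max\Big\langle\bigotimes_{J'\in\mathcal J}u_{J'},\,|f|\Big\rangle_{\mathcal J},$$

where the maximum is over spines $\mathcal J$ and tame weights $u_{J'}$. Define $\|f\|_{\rm cov}$ in the same way with covered weights. Both are zero at a site.

Every weight that appears here has $q_k'$-norm at most $1$, and $Q_{\mathcal J}\le\epsilon^{-k}Q_J$. Hölder's inequality gives

$$\|f\|_{\rm tame},\ \|f\|_{\rm cov}\le A\,\|f\|_{q_k}.\tag{9}$$

For a component $f=b\cdot g$ of a vector-valued function on $J$, put

$$N(f)=K^{-1}\|f\|_{\rm tame}+\xi M^k\|f\|_{\rm cov}+\delta B^{k+1}|b| .$$

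**Lemma S2.** Consider any call $\mathrm{Fit}(J,j,g)$ of this round, with $J$ of height $k$. Let $b\in\mathcal H$, $f=b\cdot g$ and $\tilde f=\chi\Pi f$, using the final $\chi$ and $\Pi$. Let $\tau$ be a test of degree $j$ on $J$. Then:

1. $\|\tilde f\|_{q_k}\le\mathrm{pr}(f)+\delta|b|$.
2. $|\langle\tau,f-\tilde f\rangle|\le A^{5(k+1)}\big(N(f)+\mathrm{pr}(f)/K\big)$.
3. If $J\ne I$, then $|\langle\tau,f\rangle|\le2A\,\mathrm{pr}(f)+2A^{5(k+1)}N(f)$.

*Proof.* For part 1, let $\lambda=\|\tilde f\|_{q_k}$ and suppose $\lambda>\delta|b|$. By (6), $s=(\tilde f/\lambda)^{q_k-1}$ is a probe. It vanishes where $\chi=0$, and $q_k$ is even. So (5) gives

$$\lambda=\langle s,\Pi f\rangle\le\mathrm{pr}(f)+\delta^{-3q}\gamma|b|\le\mathrm{pr}(f)+\delta|b|.$$

Part 3 follows from parts 1 and 2 by Hölder's inequality, since $\|\tau\|_{q_k'}\le A$ on a good block and $A^{5(k+1)}\le K$.

We prove part 2 by induction on $k$. Write $f-\tilde f=(1-\chi)f+\chi(f-\Pi f)$. We have $\|Yw\|_2^2\le\|\Pi g\|_2^2+1$, so Markov's inequality bounds the measure of $\{\chi=0\}$ by $5M^{2n_0}/H^2$. By Cauchy–Schwarz,

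$$|\langle\tau,(1-\chi)f\rangle|\le3M^{2n_0+1}|b|/H\le\delta|b|.\tag{10}$$

At a site, (5) bounds the remaining term by $M\sqrt d\,\gamma|b|\le\delta|b|$. This settles $k=0$.

Let $k\ge1$. Put $a=A^{5k}$, $f'=b\cdot g'$ and $N'=N(f')$, with $g'$ from the last iteration. Since $|f'|\le A(|f|+|\tilde f|)$ and $\xi M^k\le1/K$, part 1 and (9) give

$$N'\le3A^2\big(N(f)+\mathrm{pr}(f)/K\big).\tag{11}$$

By (2), it remains to bound

$$\langle u_1\otimes u_2,f'\rangle_{\{J_1,J_2\}},\qquad u_i=G_{J_i}\tau_i .$$

We use repeatedly that a spine of one half, together with the other half, is a spine of $J$.

*Left half.* Let $f_1$ be $f'$ paired with $u_2$ on $J_2$. It is the component of the left call's input along $u_2\otimes b$. From $u_2\le At_{J_2}$ and $u_2\le M$ we get $N(f_1)\le AN'$. By (3), replacing $u_1$ by $\tau_1$ costs at most $(A^2/K)\|f'\|_{\rm tame}\le A^2N'$. Part 3 for the left call then gives

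$$|\langle u_1,f_1\rangle|\le A^2N'+2A\,\mathrm{pr}(f_1)+2aAN'.\tag{12}$$

*Right half.* Let $s_1$ attain $\mathrm{pr}(f_1)$. By (8), $|\langle s_1^>,f_1\rangle|\le\xi M\|f'\|_{\rm cov}\le N'$. Let $f_2$ be $f'$ paired with $s_1^\le$ on $J_1$. It is the component of the right call's input along $s_1^\le\otimes b$, a vector of norm at most $B|b|$. So $N(f_2)\le N'$. Replacing $u_2$ by $\tau_2$ costs at most $AN'$. Part 3 for the right call gives

$$\mathrm{pr}(f_1)\le N'+|\langle u_2,f_2\rangle|\le N'+AN'+2A\,\mathrm{pr}(f_2)+2aN'.\tag{13}$$

*Both halves known.* Let $s_2$ attain $\mathrm{pr}(f_2)$. Then

$$\langle s_2,f_2\rangle=\langle s_1\otimes s_2,f'\rangle_{\{J_1,J_2\}}-\langle s_1^>\otimes s_2,f'\rangle_{\{J_1,J_2\}} .$$

The first term equals $\langle c\cdot\Phi,f-\Pi f\rangle$ with $|c|\le A\delta^{-6q}$, so by (5) its size is at most $\delta|b|$. The size of the second is at most $\xi\|f'\|_{\rm cov}$. Hence $\mathrm{pr}(f_2)\le N'$.

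Substituting into (13) and then (12) gives $|\langle u_1,f_1\rangle|\le7aAN'$. With (10) and (11), the constant in part 2 is at most $21aA^3+1\le aA^5$. ∎

### 5. Bounding the error terms

We keep the same round and assumption. Now $g$ is the function (7). Note that $|g(x)|^2=\mathbf 1[\rho_I\le K^3]\,P_I(x)/Q_I(x)$, where $P_I$ is the marginal on $I$. The stopping condition of Build therefore says that, for all $c$,

$$\big\langle(c\cdot\psi)^2,|g|^2\big\rangle_{\mathcal J}\le(1+8\epsilon)\big\langle(c\cdot\psi)^2,1\big\rangle_{\mathcal J}+\epsilon^{-n_0}\gamma'|c|^2.\tag{14}$$

**Lemma S3.** For every partition $\mathcal J$ of $I$ with at most $n_0$ blocks, and all covered weights $u_J$,

$$\Big\langle\bigotimes_Ju_J,\,|g|\Big\rangle_{\mathcal J}\le2^{|\mathcal J|+1}.$$

*Proof.* The product is at most $U=\prod_J\big(1+(\beta_J\cdot y_J)^{q_{k(J)}}\big)$, where the $\beta_J$ define probes, and $\langle U,1\rangle_{\mathcal J}\le2^{|\mathcal J|}$. The function $U$ is a sum of $2^{|\mathcal J|}$ squares $(c\cdot\psi)^2$ with $|c|^2\le(2\delta^{-3})^{qn_0}$. So (14) gives $\langle U,|g|^2\rangle_{\mathcal J}\le2^{|\mathcal J|+1}+1$. Now use $|g|\le(1+|g|^2)/2$. ∎

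The next lemma extends this bound to the unknown weights $t_J$. It is the step that accounts for rare hidden states.

**Lemma S4.** Let $b$ be a unit vector with nonnegative entries, and let $f=b\cdot g$. Then $\|f\|_{\rm tame}\le A^{2(D+1)}$.

*Proof.* Note that $0\le f\le|g|$. A *configuration* is a partition $\mathcal J$ of $I$ into proper sub-blocks, with a tame weight on each. A block carrying $t_J$ is *open*. Let $o$ be the number of open blocks and let $V=\langle\bigotimes u_J,f\rangle_{\mathcal J}$ be the value. Since $t_J\le M$, Lemma S3 gives, for $|\mathcal J|\le n_0$,

$$V\le M^o\,2^{|\mathcal J|+1}.\tag{15}$$

Suppose $1\le o\le2D$ and $|\mathcal J|\le n_0-D$. Take an open block $J$ of least height $k$. Let $f_J\ge0$ be $f$ paired with all the other weights. It is the component, along a vector of norm at most $B^{n_0}$, of the input to the call that Build made for $(\mathcal J,J)$. The definition of $t_J$ and Lemma S2(3) give

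$$V\le\langle1,f_J\rangle+\max_\sigma\langle R_{J,\sigma}^{\,j_k},f_J\rangle\le\langle1,f_J\rangle+2A\,\mathrm{pr}(f_J)+2A^{5D}N(f_J).$$

Consider two ways to change the configuration.

- *Close* $J$ by replacing $t_J$ with a covered weight bounded by $B$. Let $V_{\rm cl}$ be the largest resulting value.
- *Split* $J$ into a spine with tame weights. Let $V_{\rm sp}$ be the largest resulting value, or $0$ if $J$ is a site.

Put $W=M^{2D}2^{n_0+1}$. By (8), Lemma S3 and $f\ge0$,

$$\langle1,f_J\rangle\le V_{\rm cl},\qquad\mathrm{pr}(f_J)\le V_{\rm cl}+\xi W,\qquad\|f_J\|_{\rm tame}=V_{\rm sp},\qquad\|f_J\|_{\rm cov}\le W.$$

The terms containing $\xi$ or $\delta$ total at most $4A^{5D}\xi M^DW+2A^{5D}\delta B^{D+n_0}\le1/3$. Therefore

$$V\le\max\big\{9A\,V_{\rm cl},\ 6A^{5D}K^{-1}V_{\rm sp},\ 1\big\}.$$

Set $\Theta=(9A)^{-o}V$. Closing lowers $o$ by one, and splitting raises it by at most $D$. For the two maximizing configurations we get

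$$\Theta\le\max\big\{\Theta_{\rm cl},\ K^{-1/2}\Theta_{\rm sp},\ 1\big\}.\tag{16}$$

Start from any spine of $I$ with tame weights, and let $\Theta_0$ be its value of $\Theta$. Apply (16) repeatedly, following the largest term. Stop when that term is $1$, when no open block remains, or after $\ell_0$ splits.

We always treat an open block of least height, and a split creates only lower blocks. So there are never more than two open blocks of any height, and $o\le2D$. After $\ell$ splits there are at most $(\ell+1)(D+1)\le n_0-D$ blocks. Thus (16) applies at every step.

In the first stopping case, $\Theta_0\le1$. In the second, after $\ell$ splits, (15) gives

$$\Theta_0\le K^{-\ell/2}\,2^{(\ell+1)(D+1)+1}\le2^{D+2}.$$

In the third, using $2^{D+1}\le K^{1/4}$ and $M^{2D}=K^{\ell_0/4}$,

$$\Theta_0\le K^{-\ell_0/2}M^{2D}\,2^{(\ell_0+1)(D+1)+1}\le2^{D+2}.$$

The initial value is therefore at most $(9A)^{D+1}2^{D+2}\le A^{2(D+1)}$. ∎

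### 6. Correctness

**Theorem S1.** For every tree source, with probability at least $1-\epsilon$, the algorithm takes time $(LSd/\epsilon)^{O(\log^{14}L)}$ and outputs $Q$ with $\sum_xQ(x)\le1$ and $\sum_x\sqrt{P(x)Q(x)}\ge1-O(\epsilon)$.

*Proof.* Lemma S1 gives the time bound and the probability.

*Every block is good.* Let $I$ have height $k$, put $j=j_k$, and assume that its proper sub-blocks are good. Let $f$ be as in Lemma S4, and consider the call made for the partition $\{I\}$. Lemma S3 gives $\mathrm{pr}(f)\le4$ and $\|f\|_{\rm cov}\le2^{D+2}$. With Lemma S4, $N(f)+\mathrm{pr}(f)/K\le A^{3(D+1)}/K$. Parts 1 and 2 of Lemma S2 do not assume that $I$ is good. They give, for every test $\tau$ of degree $j$,

$$\|\tilde f\|_{q_k}\le5,\qquad|\langle\tau,f-\tilde f\rangle|\le K^{-1/2}.\tag{17}$$

Take a frequent $\sigma$, and let $b=b_\sigma$ and $X=\|R_{I,\sigma}\|_{j+1/2}$. Where $\rho_I\le K^3$, equation (1) gives $f\ge\sqrt{\theta R_{I,\sigma}}$. Elsewhere $R_I\le1/K$. Hence

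$$X^{j+1/2}\le1+\theta^{-1/2}\langle R_{I,\sigma}^{\,j},f\rangle\le1+\theta^{-1/2}(5X^j+1).$$

If $X\ge1$, this gives $\sqrt X\le7\theta^{-1/2}$. So $X\le\kappa$ and $I$ is good.

*The cutoffs remove little mass.* Now let $I$ be the root, and put $P''=G_{I_1}G_{I_2}P'$. Each removed string has a minimal block $J$ with $G_J=0$. The marginal of $P'$ on $J$ is at most $\max_\sigma P_{J,\sigma}$. So the mass charged to $J$ is at most

$$\langle R_J,\mathbf 1[R_J>K]\rangle\le S\kappa^{3/2}K^{-1/2}.$$

There are fewer than $2L$ blocks, so $\sum P''\ge1-2\epsilon$.

*The root.* Here $j=1$, no sites lie outside, and $f=g=\mathbf 1[\rho_I\le K^3]\sqrt{P/Q}$. The function $\tau=P''/Q$ is a convex combination of tests of degree one, so it satisfies (17). Also $\|\tilde f\|_2\le\|\Pi\|\le1+\epsilon$. By (6), $\tilde f=c\cdot\psi$ with $|c|\le2^qH$. Equation (14) for the partition $\{I\}$ then gives

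$$\sum_{\rho_I\le K^3}P\,\tilde f^{\,2}\le1+O(\epsilon).$$

On the other strings $\tau\le1/K$. By Cauchy–Schwarz, $\langle\tau,\tilde f\rangle\le1+O(\epsilon)$. Therefore

$$\sum_xP''\sqrt{P''/Q}\le\langle\tau,f\rangle+K^{-1/2}\le1+O(\epsilon).$$

A last application of Cauchy–Schwarz gives

$$\sum_x\sqrt{PQ}\ \ge\ \sum_x\sqrt{P''Q}\ \ge\ \frac{(\sum_xP'')^2}{\sum_xP''\sqrt{P''/Q}}\ \ge\ 1-O(\epsilon).\qquad∎$$

*Proof of Result 2.* Theorem S1 gives $\sum(\sqrt P-\sqrt Q)^2=O(\epsilon)$, and so $\sum|P-Q|=O(\sqrt\epsilon)$. Rescale $\epsilon$. To sample from the normalization of $Q_J$, sample the two halves recursively and accept with probability $\rho_J/2K^3\ge\epsilon/2K^3$. This takes $K^{O(D)}$ evaluations in expectation. ∎

## Appendix E. Application to rare event sampling

### 1. Classical hardness

*Proof of Result 1.* Let $x=(a,\,a\cdot s\oplus e)$, where $a\in\{0,1\}^{L-1}$ is uniform and $e=1$ with probability $1/4$. A two-state HMM generates this distribution by tracking the partial parity. Take $\Delta=2^{-(L+1)}$. Strings with $e=1$ have probability $\Delta$, and the others have probability $3\Delta$. So $p_{\rm rare}=1/4$ and $\zeta=0$.

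An exact rare sample is a uniformly random noiseless equation for $s$. The outputs of $2L$ independent runs are jointly within distance $1/10$ of exact rare samples. Gaussian elimination then recovers $s$ with probability at least $9/10-2^{-L}$. ∎

### 2. Quantum sampling

*Proof of Result 3.* Use Result 2 to obtain $\sum|P-Q|\le\alpha\epsilon p/4$, and let

$$\widehat{\mathcal R}=\{x:Q(x)\le(1+\alpha/2)\Delta\}.$$

A string outside the ambiguous region is misclassified only if $|P(x)-Q(x)|\ge\alpha P(x)/4$. Such strings have total mass at most $\epsilon p$. Hence

$$P(\mathcal R\cap\widehat{\mathcal R})\ge(1-\epsilon)p_{\rm rare},\qquad P(\widehat{\mathcal R})\le P(\mathcal R\cap\widehat{\mathcal R})+(\zeta+\epsilon)p_{\rm rare}.$$

It follows that

$$\frac{P(\mathcal R\cap\widehat{\mathcal R})}{\max\{P(\mathcal R),P(\widehat{\mathcal R})\}}\ge1-\zeta-\epsilon .$$

This ratio is one minus the total variation distance between the two conditional laws. It is also a lower bound on the overlap of their sample states. Measuring membership in $\widehat{\mathcal R}$ on copies of $|P\rangle$ prepares $|P_{\widehat{\mathcal R}}\rangle$ after $O(1/p)$ attempts on average. ∎

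## Appendix F. Related works

**Rare events.** Ref. [1] defines the problem and treats $P$ as unstructured. Gupta et al. [2] amplify events that are specified in advance, and Aghamohammadi et al. [12] study the memory needed to generate rare events of a known process.

**Learning HMMs.** The closest theorem is that of Liu and Moitra [7], which builds on Ref. [6]. It learns every low-rank sequence distribution in polynomial time, using conditional queries on histories chosen by the learner. Our learner is slower and covers a smaller class, but it receives only copies of one fixed state.

**Learning from quantum samples.** Quantum examples are known to defeat noisy parity [13]. The content of Result 2 is that they handle every HMM. For unifilar models, polynomial time follows from Refs. [8, 9]. Agnostic tomography of tensor networks [14–16] and its boosted forms [17] compete with states of small bond dimension, or with combinations of them. We use no such approximation of $|P\rangle$.

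**Techniques.** Compressing subsystems by estimating their Gram matrices goes back to Refs. [9, 14]. The energy and potential arguments follow weak regularity and boosting [18, 19]. Controlling the moments of a fit by calibrating it against its own polynomials is the idea of low-degree multicalibration [20]. The ingredients we believe to be new are the moment induction based on powers of the likelihood ratio, the recursive bound of Lemma S2, and the expansion of Lemma S4.

## References

1. N. Guo, P.-W. Huang, Q. Wang, J. Thompson, P. Rebentrost, M. Gu, C. Yang, *Quantum enhanced rare event discovery and sampling*, arXiv:2606.06316.
2. A. Gupta et al., *Spatiotemporal quantum advantages for rare-event sampling*, arXiv:2610.03026.
3. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie, *On the learnability of discrete distributions*, STOC 1994.
4. E. Mossel, S. Roch, *Learning nonsingular phylogenies and hidden Markov models*, STOC 2005.
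5. D. Hsu, S. Kakade, T. Zhang, *A spectral algorithm for learning hidden Markov models*, J. Comput. Syst. Sci. 78, 1460 (2012).
6. S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang, *Learning hidden Markov models using conditional samples*, arXiv:2302.14753.
7. A. Liu, A. Moitra, *Model stealing for any low-rank language model*, arXiv:2411.07536.
8. C. Yang, F. Binder, V. Narasimhachar, M. Gu, *Matrix product states for quantum stochastic modeling*, Phys. Rev. Lett. 121, 260602 (2018).
9. M. Cramer et al., *Efficient quantum state tomography*, Nat. Commun. 1, 149 (2010).
10. A. Blum, A. Kalai, H. Wasserman, *Noise-tolerant learning, the parity problem, and the statistical query model*, J. ACM 50, 506 (2003).
11. A. Gilyén, Y. Su, G. H. Low, N. Wiebe, *Quantum singular value transformation and beyond*, arXiv:1806.01838.
12. C. Aghamohammadi, S. Loomis, J. Mahoney, J. Crutchfield, *Extreme quantum memory advantage for rare-event sampling*, Phys. Rev. X 8, 011025 (2018).
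13. A. Cross, G. Smith, J. Smolin, *Quantum learning robust against noise*, Phys. Rev. A 92, 012327 (2015).
14. A. Bakshi et al., *Learning the closest product state*, arXiv:2411.04283.
15. M. Caro, N. McHugh, S. Strelchuk, *Parameterised graph theory for tensor networks*, arXiv:2609.04165.
16. C. Cedillo Vayson de Pradenne, J. Cotler, *Proper agnostic learning of matrix product states and tree tensor networks*, arXiv:2609.30148.
17. S. Arunachalam, A. Dutt, *Tomography of quantum states with bounded extent*, arXiv:2606.07425.
18. A. Frieze, R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19, 175 (1999).
19. L. Trevisan, M. Tulsiani, S. Vadhan, *Regularity, boosting, and efficiently simulating every high-entropy distribution*, CCC 2009.
20. P. Gopalan, M. Kim, M. Singhal, S. Zhao, *Low-degree multicalibration*, COLT 2022.
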